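# Information-Optimal Depressing Synapses and Reverse Replay in Large Ring Networks with Brief EPSPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that a recurrent network replays its input in reverse after its weights and release probabilities have been trained to increase Fisher information. It has not been known whether the global optimum does so. Here we solve the joint optimization for a rotationally symmetric ring of spiking neurons with depressing synapses. The input is a traveling bump that covers at most half the ring and is most informative where it is strongest. The solution holds in the limit of many neurons, long observation and brief excitatory postsynaptic potentials (EPSPs), with the peak firing rate inversely proportional to the EPSP duration. Optimal synapses are all-or-none: each is either silent, or excitatory with a release probability above a floor that does not depend on the release budget. Below a critical budget, every active synapse points backward along the sequence. For symmetric inputs that evoke at most 3.8 spikes per neuron per cycle, backward synapses dominate at every budget. In both cases, if the weight bound is large enough, a brief cue starts a time-compressed reverse wave in the same network. Forward propagation is absent in the first case and strictly slower in the second. Thus, in this limit, scarce release probability makes replay purely reverse, contrary to the proposal that it weakens the reverse bias.

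## I. INTRODUCTION

After an animal runs along a track, its hippocampal place cells can fire again in the opposite order and at much higher speed [1]. Causal spike-timing-dependent plasticity strengthens connections in the direction of travel, so reverse replay calls for an additional mechanism. Proposed mechanisms include symmetric connectivity combined with short-term depression [2,3] and transmission delays [4].

Depression also affects what is learned. It advances transmitter release relative to the presynaptic rate [5,6], and Haga and Fukai showed in simulations that release-dependent Hebbian plasticity then strengthens connections against the direction of propagation [7]. Release probability can itself change associatively [8].

Shimizu and Toyoizumi recently gave these observations a normative interpretation [9]. Building on Ref. [10], they derived the gradient of Fisher information with respect to weights and release probabilities, and analyzed its phase advance in linear response. Their trained ring networks showed reverse replay. They also obtained nearly symmetric connectivity under a small release budget, and proposed that the budget regulates replay direction across behavioral states.

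Gradients and simulations do not identify the optimum of a nonconvex problem. Moreover, the analytic profiles in Ref. [9] assume weak coupling, whereas replay needs coupling strong enough to sustain activity. We therefore ask whether the network that maximizes Fisher information replays its input backward, and how the answer depends on the release budget.

We address this question by separating timescales. When EPSPs are brief, the same synapses are weak during asynchronous stimulus-driven firing and strong during a synchronous volley, as in synfire chains [11]. For large rotationally symmetric networks, this allows us to find the global optimum and then follow its nonlinear dynamics without changing any parameter.

We find that the optimum spends a scarce budget on a few synapses, which continue to depress. For the single-peaked inputs specified below, all of these synapses are anti-causal. For symmetric inputs with sparse firing, an anti-causal bias holds at every budget. In both cases, sufficiently strong weights yield cued reverse replay.

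## II. MODEL

### A. Neuron model

We use the ring model of Ref. [9], with a factor $1/N$ taken out of the weights. Neuron $i$ lies at $z_i=iT/N$ on a circle of length $T$ and receives input $h_i(t)=h(t-z_i,\theta)$. The stimulus thus moves toward larger $z$ at unit speed. The membrane potential is

$$
u_i(t)=h_i(t)+\frac1N\sum_j\sum_{t_j^f<t}e^{-(t-t_j^f)/\tau_m}\,w_{ij}U_{ij}\,d_{ij}(t_j^{f}-),\tag{1}
$$

where $t_j^f$ are the spike times of neuron $j$. Neurons fire conditionally independently with intensity

$$
g(u)=\frac{g_M}{1+e^{-\beta(u-u_c)}} .
$$

### B. Synapses with short-term dynamics

The resource $d_{ij}$ relaxes to $1$ with time constant $\tau_d$ and is multiplied by $1-U_{ij}$ at each presynaptic spike [5]. Every trial starts from rest, with $d_{ij}=1$ and no earlier spikes.

The weight $w_{ij}$ and the release probability $U_{ij}$ depend only on the lag $\Delta=z_i-z_j\in(-T/2,T/2]$. A synapse is *forward* (causal) if $\Delta>0$ and *backward* (anti-causal) if $\Delta<0$. Writing $\langle\cdot\rangle$ for the average over the $N$ lags, we call a network admissible if

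$$
\langle w\rangle=0,\qquad \langle w^2\rangle\le W^2,\qquad \langle U\rangle\le\bar U,\qquad 0\le U\le1 .\tag{2}
$$

These are the constraints of Ref. [9], with the release budget $\bar U\in(0,1]$ treated as an upper bound.

### C. Fisher information

The Fisher information about $\theta$ in $M$ stimulus cycles, per neuron and per cycle, is [9,10]

$$
J=\frac1{NM}\,\mathbb E\sum_i\int_0^{MT}(\partial_\theta h_i)^2F(u_i)\,dt,\qquad F=\frac{g'^2}{g}.\tag{3}
$$

Its value without recurrent synapses is $J_0$. We suppress $\theta$ and make two assumptions throughout.

- **(H1)** The input $h$ is continuous and $T$-periodic. In each period it vanishes outside an interval of length at most $T/2$, on which it strictly increases and then strictly decreases.
- **(H2)** Almost everywhere, $(\partial_\theta h)^2=\Psi(h)$, where $\Psi$ is bounded and nondecreasing, $\Psi(0)=0$, and $\int_0^T\Psi(h)\,dt>0$.

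The input $A[\cos\omega t-\cos\theta_c]_+$ of Ref. [9], with encoded parameter $0<\theta_c\le\pi/2$, satisfies both.

### D. The brief-EPSP limit

We let $\tau_m\to0$ and $M\to\infty$ while fixing $h,\beta,\tau_d,\bar U$ and

$$
\mu=g_M\tau_m,\qquad g_0=g_Me^{-\beta u_c},\qquad \Gamma=W/u_c .\tag{4}
$$

These are the peak spike count per EPSP duration, the baseline rate, and the weight bound in units of threshold. The size $N$ tends to infinity first, meaning that $N\ge N_0(\tau_m,M)$ with $N_0$ as in Appendix A. Unless stated otherwise, $o(1)$ refers to this limit.

A sequence of admissible networks is *optimal* if its gain $J-J_0$ is $1-o(1)$ times the supremum of the gain. This includes every sequence of exact global maximizers.

## III. RESULTS

We first reduce Eq. (3) to a variational problem and solve it for every budget. We then determine the temporal asymmetry of the solution. Finally, we remove the stimulus and follow the response of the optimal network to a cue.

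### A. Reduction of the exact Fisher information

Define the limiting evoked rate and the postsynaptic factor by

$$
\nu=g_0e^{\beta h},\qquad C_{\rm post}=\beta^3\Psi(h)\,\nu .
$$

Let $d_U$ be the periodic solution of

$$
\dot d=\frac{1-d}{\tau_d}-U\nu d,\tag{5}
$$

and let $R_U=U\nu d_U$ be the release rate. The overlap of the pre- and postsynaptic factors is

$$
K(\Delta,U)=\int_0^T C_{\rm post}(t)R_U(t+\Delta)\,dt .\tag{6}
$$

This function is continuous and is positive for $U>0$. It satisfies $K\le kU$, where $k=\max\nu\int_0^TC_{\rm post}\,dt$.

**Proposition 1.** *For every $\Gamma>0$, uniformly over admissible networks,*

$$
J=J_0+\tau_m\langle wK(\Delta,U)\rangle+o(\tau_mW).\tag{7}
$$

The leading term has the Hebbian form found at weak coupling in Refs. [9,10]. Here the small parameter is $\tau_mW=O(\tau_m\log(1/\tau_m))$, so the weights may be large compared with the threshold. The proof is in Appendix A.

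### B. Optimal synaptic profiles

For $m\in\mathbb R$ and $\lambda\ge0$, define the convex function

$$
G(m,\lambda)=\lambda\bar U+\frac1T\int_{-T/2}^{T/2}\max_{0\le U\le1}\Big[(K(\Delta,U)-m)^2-\lambda U\Big]d\Delta .\tag{8}
$$

It is continuous and at least $m^2+\lambda\bar U$, so it attains its minimum. From now on, $(m,\lambda)$ denotes a minimizer and $S=\sqrt{G(m,\lambda)}$.

Let $\Sigma$ be the set of pairs $(\Delta,U)$ that attain the inner maximum in Eq. (8). Its *active* part $\mathcal A$ consists of the pairs with $U>0$. None of these objects depends on $\Gamma$.

**Theorem 1 (global optimum).** *For every $\bar U$ and $\Gamma$, the numbers $m$ and $S$ are positive, and the following hold in the brief-EPSP limit.*

*(a) The supremum of $J-J_0$ is $\tau_mW(S+o(1))$.*

*(b) Along an optimal sequence, every weak limit $P$ of the empirical distribution of $(\Delta,U)$ is carried by $\Sigma$. The weights satisfy*

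$$
\big\langle(w/W-\hat w)^2\big\rangle\to0,\qquad \hat w=\frac{K-m}{S}.\tag{9}
$$

*(c) On $\mathcal A$ we have $K\ge2m$ and $U\ge U_{\min}$, where $U_{\min}>0$ does not depend on $\bar U$.*

The proof is in Appendix C. In the limit, every transmitting synapse is excitatory, and such synapses form a fraction at most $\bar U/U_{\min}$ of the total. The negative weights required by the balance constraint sit on silent synapses.

### C. Temporal asymmetry of the optimum

#### 1. Phase advance beyond linear response

The following property of depression holds at any contrast and does not require a symmetric input.

**Lemma 1.** *For every $U>0$,*

$$
\partial_\Delta K(0,U)<0,\qquad K(\Delta,U)\le K(0,U)\quad\text{for }0\le\Delta\le T/2 .
$$

Thus some backward lag is better than every forward lag. For symmetric inputs we can also compare each lag with its mirror image. Let $n=\int_0^T\nu\,dt$ be the expected number of spikes per neuron per cycle.

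**Lemma 2.** *Let $h$ be even and $0<\Delta<T/2$. Then $K(-\Delta,U)-K(\Delta,U)$ is positive for $U>0$, and is strictly increasing in $U$ on the range $Un\le3.8$.*

Both lemmas are proved in Appendix B.

#### 2. Dependence on the release budget

Put $Q=K/\sqrt U$, extended continuously by $0$ at $U=0$, and let $Q_*=\max Q$.

**Theorem 2 (direction).**

*(a) There is $\bar U_c>0$ such that, for $\bar U<\bar U_c$, the limiting optimum uses the whole budget and every point of $\mathcal A$ has $-T/2<\Delta<0$. As $\bar U\to0$, the points of $\mathcal A$ approach the set of maximizers of $Q$ uniformly, and $S\sim Q_*\sqrt{\bar U}$.*

*(b) Let $h$ be even and let $\bar U$ be arbitrary. Suppose that $(\Delta,U)\in\mathcal A$ with $0<\Delta<T/2$, and that $(-\Delta,U')\in\Sigma$. Then $U'>0$. If also $Un\le3.8$, then*

$$
U'\ge U,\qquad \hat w(-\Delta,U')>\hat w(\Delta,U).
$$

The proof is in Appendix C. The recurrent simulations of Ref. [9] use $h=[\cos2\pi t]_+$, $\beta=2$ and $g_0=500e^{-6}$ Hz. Since $e^{2x}\le1+(e^2-1)x$ on $[0,1]$, these values give

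$$
n\le500e^{-6}\left(1+\frac{e^2-1}{\pi}\right)<3.8 .
$$

Part (b) therefore applies to that stimulus at every budget.

Part (a) also separates associative from non-associative plasticity. With $U$ frozen at $\bar U$, Proposition 1 bounds the gain by $\tau_mW(k\bar U+o(1))$. For small budgets, learning $U$ increases the gain by a factor of order at least $\bar U^{-1/2}$.

The lag selected by a small budget has a simple form for slow stimuli.

**Proposition 2.** *Let $h$ and $\Psi$ be continuously differentiable, and slow the stimulus to $h(\varepsilon t)$. As $\varepsilon\to0$, the maximizers $(\Delta_*,U_*)$ of $Q$ have $U_*$ bounded away from zero and satisfy*

$$
\Delta_*=-\tau_d\,\frac{\int_0^T f\,C_{\rm post}'f'\,dt}{\int_0^T C_{\rm post}'f'\,dt}+o(1),\qquad f=\frac{U_*\tau_d\nu}{1+U_*\tau_d\nu}.\tag{10}
$$

*The integrals refer to the original stimulus.*

Here $C'_{\rm post}f'\ge0$, and $f$ is the depleted fraction of resources at steady state. The preferred backward step is therefore $\tau_d$ times an average depleted fraction, however long the sequence lasts.

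### D. Reverse replay in the optimal network

#### 1. Settings

Take an optimal sequence whose empirical distribution converges to $P$. Every optimal sequence has such a subsequence. Define

$$
D=\max_{\mathcal A}|\Delta|,\qquad s_0=\frac1{2(1+\mu)},\qquad v_0=\frac{4D}{s_0}.
$$

If a neuron starts firing at rate $g_M$, the mean response of one of its synapses after a time $s\tau_m$ tends to

$$
A_U(s)=\int_0^sU\mu\,e^{-U\mu r}e^{-(s-r)}\,dr .
$$

We define the forward and backward speeds by

$$
\Phi_\pm(v)=\Gamma\,\mathbb E_P\big[\hat w\,A_U(|\Delta|/v)\,\mathbf 1_{\{\pm\Delta>0\}}\big],\qquad
v_\pm=\inf\{v\ge v_0:\Phi_\pm(v)\le1\}.\tag{11}
$$

If $P$ gives no mass to active forward synapses, we set $v_+=0$ instead. The equation $\Phi=1$ is the threshold condition for synaptically generated waves used by Ermentrout [12].

The replay trial starts from rest. Neurons in a closed arc $Z$ of length at least $D$ receive the input $2u_c$ for a time $s_0\tau_m$. All other external input is a fixed constant. For a neuron outside $Z$, let $x_-$ be its distance behind $Z$ and $x_+$ its distance ahead of $Z$.

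The ring may have any length $L\in\{T,2T,\dots\}$, with the same neuron spacing and the same synapses at lags up to $T/2$. The case $L=T$ is the optimized network itself. If $v_+=0$, we fix any horizon $s_*>0$. Otherwise we follow the two fronts while they remain apart, and require

$$
(v_-+v_+)s_*+2D<L-|Z| .\tag{12}
$$

#### 2. Direction and speed

**Theorem 3 (reverse replay).** *For each budget there is $\Gamma_0<\infty$, independent of $P$ and $L$, such that every $\Gamma>\Gamma_0$ gives $v_->v_0$ and $\Phi_-(v_-)=1$. For such $\Gamma$:*

*(a) If $\bar U<\bar U_c$, then $v_+=0$. If $h$ is even and $n\le3.8$, then $v_+<v_-$ at every budget.*

*Moreover, for every $\eta>0$, the following hold in the brief-EPSP limit, uniformly over neurons outside $Z$.*

*(b) With probability $1-o(1)$, the neuron emits no spike before the time*

$$
\tau_m\min\{x_-/v_--\eta,\ x_+/v_+-\eta,\ s_*\},
$$

*where $x_+/0=\infty$.*

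*(c) If $x_-\le v_-s_*$, then with probability $1-o(1)$ its spikes coincide with those of a Poisson process of rate $g_M$ during*

$$
\frac{x_-+D}{v_-}+\eta\ \le\ \frac t{\tau_m}\ \le\ \frac{x_-}{v_-}+s_0-\eta .
$$

*The same holds on the forward side if $v_+>v_0$.*

*(d) For each fixed $s$, its expected number of spikes up to time $s\tau_m$ is at most $\mu\Gamma+o(1)$.*

The proof is in Appendix D. The window in (c) has length at least $3s_0/4-2\eta$. A wave of bounded bursts therefore moves backward, and its front is located to within one connection range $D$. Since the stimulus moved at unit speed, the compression factor is $v_-/\tau_m$. For $\bar U<\bar U_c$, the wave travels all the way around the ring and reaches the region just ahead of the cue last.

## IV. DISCUSSION

We determined the Fisher-optimal weights and release probabilities of a large ring network with brief EPSPs. The optimum is anti-causal when release probability is scarce, and at every budget when the input is symmetric and firing is sparse. With strong enough weights, the same network replays the stimulus in reverse.

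The dependence on the budget differs from that proposed in Ref. [9]. There, $U$ was selected from level sets of its gradient and $w$ was optimized afterward. If all release probabilities are small, depression does become negligible: for even $h$, the ratio $K/U$ tends to an even function of $\Delta$. Our results do not dispute those computed profiles. They show that the joint optimum avoids this regime by silencing synapses. In our limit, lowering the mean release probability cannot make an optimal network favor forward replay. A cap on individual release probabilities is a different constraint and could still weaken the asymmetry.

The sparsity comes from the product $wU$ and the separate costs of its factors. Such products are known to promote sparsity in statistics [13]. Sparse connectivity also arises from optimal storage [14,15], and synfire chains have been obtained numerically from recurrent information maximization [16]. What depression adds is a direction relative to the stimulus, through Lemmas 1 and 2.

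The analysis has limitations. It is asymptotic and gives no practical bound on $N_0$. Its statements about synapses allow a vanishing fraction of exceptions. It assumes rotational symmetry, omits facilitation, and treats cued rather than spontaneously ignited replay. We have not shown that gradient ascent reaches the optimum. For generous budgets with asymmetric inputs or $n>3.8$, a reverse wave exists, but we have not proved that it is faster than the forward one.

In summary, within this limit, reverse replay follows from optimal encoding with depressing synapses. The theory predicts that a network adapted to a severe shortage of release probability has few transmitting synapses, which remain depressing and point backward.

## APPENDIX A: REDUCTION OF THE SPIKING NETWORK

### 1. A mean-field bound uniform over networks

For any external input, define deterministic functions by

$$
\hat u_i(t)=h_i(t)+\frac1N\sum_jw_{ij}\int_0^te^{-(t-t')/\tau_m}U_{ij}\,g(\hat u_j(t'))\,\hat d_{ij}(t')\,dt'.\tag{A1}
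$$

Here $\hat d_{ij}$ solves Eq. (5) with release probability $U_{ij}$, rate $g(\hat u_j)$ and initial value $1$.

We use the standard Poisson coupling for Hawkes processes [17]. Give each neuron an independent unit-rate Poisson random measure. Thin it at $g(u_j)$ to obtain the actual spike train, and at $g(\hat u_j)$ to obtain a reference train. The reference trains are independent Poisson processes. Substituting them into Eq. (1) gives a potential $\tilde u_i$, whose mean is $\hat u_i$ by the compensation formula.

Up to time $MT$, each synapse releases at most $B=1+MT/\tau_d$ units of resource. Independence and Eq. (2) give $\operatorname{Var}\tilde u_i\le B^2W^2/N$.

Let $\delta(t)$ be the largest probability, over neurons, that the two trains have differed by time $t$. Since $\langle|w|\rangle\le W$,

$$
\mathbb E|u_i(t)-\hat u_i(t)|\le BW\big(\delta(t)+N^{-1/2}\big),\qquad
\delta(t)\le\|g'\|_\infty\int_0^t\max_i\mathbb E|u_i-\hat u_i|\,dt' .
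$$

By Gronwall's inequality, both quantities are $O(N^{-1/2})$. The constant depends on $\tau_m$ and $M$, but not on the admissible network, the input or $L$.

Both $g$ and $F=\beta^2g(1-g/g_M)^2$ are Lipschitz. We can therefore choose $N_0(\tau_m,M)\to\infty$ so that, for $N\ge N_0$, we have $\delta(MT)=o(1)$, and replacing $u$ by $\hat u$ changes $J$ by $o(\tau_mW)$ and expected spike counts by $o(1)$.

### 2. Proof of Proposition 1

Put $y_i=\hat u_i-h_i$. As long as all $|y_i|\le1$, the rates are at most $\bar\nu=g_0e^{\beta(\max h+1)}$. Equation (A1) then gives $|y_i|\le\bar\nu\tau_mW$. Because $\tau_mW\to0$, continuity extends this bound to all times.

We have $g(u)=g_0e^{\beta u}/(1+g_0e^{\beta u}/g_M)$, which converges with all derivatives to $g_0e^{\beta u}$ on bounded sets. Hence $g(\hat u_j(t))=\nu(t-z_j)+o(1)$. Equation (5) contracts at rate at least $1/\tau_d$, so

$$
\hat d_{ij}(t)=d_{U_{ij}}(t-z_j)+O(e^{-t/\tau_d})+o(1).
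$$

The functions $R_U$ are equicontinuous. Therefore, uniformly for $t\ge\sqrt M\,T$,

$$
y_i(t)=\tau_m\langle wR_U(t-z_i+\Delta)\rangle+o(\tau_mW).
$$

Finally, $F(h_i+y_i)-F(h_i)=\beta^3\nu(t-z_i)y_i+o(\tau_mW)$. Substitution into Eq. (3) gives Eq. (7), since the times $t<\sqrt M\,T$ contribute $O(\tau_mW/\sqrt M)$ to the gain. ∎

## APPENDIX B: NONLINEAR RESPONSE OF A DEPRESSING SYNAPSE

### 1. Comparison of cumulative release

Consider two solutions of Eq. (5) with the same $U$, with rates $\nu_1\ge\nu_2$ and with $d_1(0)\ge d_2(0)$. We claim that the first has released at least as much as the second at every later time.

Let $X$ be the difference of cumulative releases, and let $Y=X+d_1-d_2$. Then

$$
\dot X\ge U\nu_2(Y-X),\qquad \dot Y=(X-Y)/\tau_d,\qquad X(0)=0,\quad Y(0)\ge0 .
$$

This linear system has nonnegative off-diagonal coefficients, forcing and initial data. Hence $X\ge0$.

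### 2. Proof of Lemma 1

Shift time so that the bump starts at $0$, and drop the index $U$. By (H1) and (H2), almost everywhere

$$
C_{\rm post}(t)=\int\mathbf 1_{\{\nu(t)>\ell\}}\,\pi(d\ell)
$$

for a nonzero finite measure $\pi$ on $[\min\nu,\max\nu)$. Each superlevel set is an interval $(a,b)\subset[0,T/2]$ with $\nu(a)=\nu(b)=\ell$. It suffices to prove both claims for the function $\Delta\mapsto\int_{a+\Delta}^{b+\Delta}R\,dt$.

Write $d^*(\ell)=(1+U\ell\tau_d)^{-1}$ for the steady state at rate $\ell$. The steady release $R^*(\ell)=(1-d^*(\ell))/\tau_d$ increases with $\ell$. The deviation $e=d-d^*(\ell)$ obeys

$$
\dot e=-(\tau_d^{-1}+U\ell)\,e-U(\nu-\ell)\,d .\tag{B1}
$$

*Step 1: $d(b)<d(a)$.* Integrate Eq. (B1) over $[a,b]$ and over $[b,a+T]$. This gives $e(b)<c_1e(a)$ and $e(a)\ge c_2e(b)$, with $c_1,c_2\in(0,1)$. If $e(a)\ge0$, the first inequality gives $e(b)<e(a)$. If $e(a)<0$, the second does. The derivative at $\Delta=0$ is therefore $U\ell\,[d(b)-d(a)]<0$.

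*Step 2: $\int_a^bR\,dt\ge(b-a)R^*(\ell)$.* If $e(a)\ge0$, compare with the steady synapse at rate $\ell$. If $e(a)<0$, Eq. (B1) keeps $e<0$ on $[a,b]$. Step 1 then gives

$$
\int_a^bR\,dt=d(a)-d(b)+\int_a^b\frac{1-d}{\tau_d}\,dt\ge(b-a)R^*(\ell).
$$

*Step 3: forward shifts.* Let $0<\Delta\le T/2$, and put $\sigma=\min(\Delta,b-a)$ and $c=\max(b,a+\Delta)$. After canceling the overlap of the two intervals, we must show

$$
\int_a^{a+\sigma}R\,dt\ge\int_c^{c+\sigma}R\,dt .\tag{B2}
$$

Since $c+\sigma=b+\Delta\le T$, the rate is at least $\ell$ on the first interval and at most $\ell$ on the second. If $d(c)\le d(a)$, comparison of cumulative release proves Eq. (B2).

Otherwise $d(c)>d(a)>d(b)$. Then $c>b$, so $\sigma=b-a$, and $\dot d(t_1)>0$ for some $t_1\in(b,c)$. This means that $d(t_1)<d^*(\nu(t_1))$.

The rate is nonincreasing on $[t_1,T]$. For each $t$ in this interval, applying Eq. (B1) at level $\nu(t)$ on $[t_1,t]$ gives $d(t)\le d^*(\nu(t))$. Hence $R(t)\le R^*(\nu(t))\le R^*(\ell)$, and Step 2 proves Eq. (B2). ∎

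### 3. Proof of Lemma 2

Place the peak at $0$. By symmetry,

$$
K(-\Delta,U)-K(\Delta,U)=\int_0^{T/2}\big[C_{\rm post}(t-\Delta)-C_{\rm post}(t+\Delta)\big]\,\nu(t)\,E_t(U)\,dt,
$$

where $E_t(U)=U[d_U(-t)-d_U(t)]$. The bracket is nonnegative, and it is positive near $t=\Delta$. It suffices to prove the claims for $E_t$ with $0<t<T/2$.

Set $\Lambda_+(s)=\int_{t-s}^t\nu$ and $\Lambda_-(s)=\int_t^{t+s}\nu$. Solving Eq. (5) gives

$$
d_U(\pm t)=\frac1{\tau_d}\int_0^\infty e^{-s/\tau_d}e^{-U\Lambda_\pm(s)}\,ds .
$$

For $0\le s\le T/2$ we have $\nu(t-s)\ge\nu(t+s)$, strictly near $s=t$. Hence $\Lambda_+\ge\Lambda_-$ on this range, and the two are not identical. Also $\Lambda_++\Lambda_-\le n$ on this range. The interval

$$
I_s=[\,n/2-\Lambda_+(s),\ n/2-\Lambda_-(s)\,]
$$

therefore has a nonnegative midpoint.

We have $\Lambda_\pm(s+T)=\Lambda_\pm(s)+n$ and $\Lambda_\pm(T-s)=n-\Lambda_\mp(s)$. Summing over periods and pairing $s$ with $T-s$ yields

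$$
E_t(U)=\frac{U^2e^{-Un/2}}{\tau_d\,(1-e^{-T/\tau_d-Un})}\int_0^{T/2}\!\!\int_{I_s}\big(\alpha_se^{U\xi}+\gamma_se^{-U\xi}\big)\,d\xi\,ds,\tag{B3}
$$

where $\alpha_s=e^{-s/\tau_d}\ge\gamma_s=e^{-(T-s)/\tau_d}$. In particular, $E_t(U)>0$ for $U>0$.

The derivative of the inner integral with respect to $U$ is

$$
(\alpha_s-\gamma_s)\int_{I_s}\xi e^{U\xi}\,d\xi+2\gamma_s\int_{I_s}\xi\sinh(U\xi)\,d\xi .
$$

It is nonnegative, because $\xi e^{U\xi}\ge\xi$ and $\int_{I_s}\xi\,d\xi\ge0$. With $y=Un$, the logarithmic derivative of the prefactor with respect to $\log U$ is

$$
2-\frac y2-\frac{y}{e^{T/\tau_d+y}-1}>2-\frac y2\coth\frac y2 .
$$

This is positive for $y\le3.8$, since $x\coth x$ increases and $1.9\coth1.9<1.99$. ∎

### 4. Proof of Proposition 2

Use the variable $\phi=\varepsilon t$, and let $f=U\tau_d\nu/(1+U\tau_d\nu)$. The deviation $e=d_U-(1-f)$ satisfies

$$
\varepsilon\tau_d\,e'=-\frac{e}{1-f}+\varepsilon\tau_df' .
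$$

Variation of constants gives $e=\varepsilon\tau_d(1-f)f'+o(\varepsilon)$, uniformly in $\phi$ and $U$. Hence

$$
\tau_dR_U=f+\varepsilon\tau_dff'+U\,o(\varepsilon).
$$

Put $\delta=\varepsilon\Delta$. Then $\varepsilon\tau_dQ$ converges uniformly to $U^{-1/2}\int C_{\rm post}(\phi)f(\phi+\delta)\,d\phi$. For $U>0$, each superlevel interval of $\nu$ contains strictly more of $f$ than any other translate of that interval. The limit is therefore maximal only at points with $\delta=0$ and $U>0$, and $\int C'_{\rm post}f=0$.

It follows that $\delta_*\to0$ and that $U_*$ stays away from zero. Stationarity in $\delta$ gives

$$
0=\tau_d\int C'_{\rm post}(\phi)R_{U_*}(\phi+\delta_*)\,d\phi
=\delta_*\!\int C'_{\rm post}f'+\varepsilon\tau_d\!\int fC'_{\rm post}f'+o(|\delta_*|+\varepsilon).
$$

The coefficient of $\delta_*$ is bounded away from zero, which yields Eq. (10). ∎

## APPENDIX C: SOLUTION OF THE VARIATIONAL PROBLEM

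### 1. Duality

Let $\mathcal P$ be the weakly compact convex set of distributions of $(\Delta,U)$ with $\Delta$ uniform on the circle. Define

$$
\mathcal L(P;m',\lambda')=\mathbb E_P\big[(K-m')^2-\lambda'U\big]+\lambda'\bar U .
$$

Its maximum over $P$ is $G(m',\lambda')$. Its infimum over $m'\in\mathbb R$ and $\lambda'\ge0$ is $\operatorname{Var}_PK$ if $\mathbb E_PU\le\bar U$, and $-\infty$ otherwise.

By the minimax theorem [18], supremum and infimum commute for a separately continuous concave–convex function on a product of convex sets, one of which is compact. Hence

$$
S^2=\max\{\operatorname{Var}_PK:\ P\in\mathcal P,\ \mathbb E_PU\le\bar U\}.\tag{C1}
$$

Every maximizer $P$ satisfies

$$
S^2=\operatorname{Var}_PK\le\mathbb E_P(K-m)^2\le\mathcal L(P;m,\lambda)\le G(m,\lambda)=S^2 .
$$

Equality throughout means that

$$
\mathbb E_PK=m,\qquad\lambda(\bar U-\mathbb E_PU)=0,\qquad P(\Sigma)=1 .\tag{C2}
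$$

The choice $U\equiv\bar U$ has positive variance by Lemma 1. Thus $S>0$, and consequently $0<m\le k\bar U$.

### 2. Proof of Theorem 1

*(a)* By Eq. (2) and the Cauchy–Schwarz inequality, $\langle wK\rangle/W$ is at most the empirical standard deviation of $K$. Every weak limit of the empirical distributions is feasible in Eq. (C1). Proposition 1 therefore gives the upper bound.

For the lower bound, take a maximizer $P$. For each lag, draw $U$ independently from $P$ conditioned on the cell of width $T/N$ around that lag. The empirical distributions converge to $P$ in probability, so deterministic choices with this limit exist. Multiply $U$ by a factor $1-o(1)$ to meet the budget, and take $w$ proportional to $K-\langle K\rangle$ with norm $W$. Then $\langle wK\rangle/W\to S$.

*(b)* Along an optimal sequence, $\langle wK\rangle/W\to S$. Every limit $P$ is therefore a maximizer and satisfies Eq. (C2). Thus $\langle\hat w^2\rangle\to1$ and $\langle w\hat w\rangle/W\to1$. Expanding the square proves Eq. (9).

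*(c)* An active point must be at least as good as $U=0$ in Eq. (8), so $K(K-2m)\ge\lambda U$. Since $0<K\le kU$, on $\mathcal A$ we have

$$
K\ge2m,\qquad Q^2\ge\lambda,\qquad U\ge\max(2m/k,\ \lambda/k^2).\tag{C3}
$$

In particular, $\mathcal A$ is compact.

It remains to show that $m$ and $\lambda$ cannot both be small. Fix $0<q<Q_*$ and a maximizer $(\Delta_*,U_*)$ of $Q$. Choose $\epsilon>0$ and an arc $I$ on which $K(\Delta,U_*)^2-q^2U_*\ge2\epsilon$.

Suppose that $\lambda\le q^2$ and $m\le\epsilon/(2k)$. Then $K^2-2mK-\lambda U\ge\epsilon$ at $U=U_*$ for all $\Delta\in I$. Every point of $\Sigma$ over $I$ thus has $K\ge\sqrt\epsilon$, and Eq. (C2) gives $m\ge\sqrt\epsilon\,|I|/T$. We conclude that, for every budget,

$$
\lambda>q^2\qquad\text{or}\qquad m\ge m_q:=\min\Big\{\frac\epsilon{2k},\ \frac{\sqrt\epsilon\,|I|}T\Big\}.\tag{C4}
$$

The constant $m_q$ does not depend on $\bar U$. Equations (C3) and (C4) give $U_{\min}=\min(2m_q/k,\ q^2/k^2)$. ∎

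### 3. Proof of Theorem 2

*(a)* If $\bar U<m_q/k$, then $m<m_q$, so $\lambda>q^2$. The budget is then saturated by Eq. (C2), and $Q>q$ on $\mathcal A$ by Eq. (C3). Moreover,

$$
q^2\bar U\le G(m,\lambda)=S^2\le\mathbb E_PK^2\le Q_*^2\bar U .
$$

Let $q_+$ be the maximum of $Q$ over $0\le\Delta\le T/2$ and $0\le U\le1$. Lemma 1 gives $0<q_+<Q_*$, so we may take $\bar U_c=m_{q_+}/k$. Letting $q\uparrow Q_*$ proves the statements as $\bar U\to0$.

*(b)* Write $K_\pm(V)=K(\pm\Delta,V)$, and put

$$
\delta=K_--K_+,\qquad \varphi_\pm(V)=(K_\pm(V)-m)^2-\lambda V .
$$

Lemma 2 and Eq. (C3) give $K_-(U)>K_+(U)\ge2m$. Hence $\varphi_-(U)>\varphi_+(U)\ge m^2=\varphi_-(0)$, so $U'>0$.

Now let $Un\le3.8$, and suppose that $U'<U$. Optimality of $U$ for $\varphi_+$ and of $U'$ for $\varphi_-$ implies

$$
(\varphi_--\varphi_+)(U')\ge(\varphi_--\varphi_+)(U).\tag{C5}
$$

Since $\lambda\ge0$, optimality of $U$ also gives $K_+(U')-m\le K_+(U)-m$, and the right side is positive. Lemma 2 gives $0<\delta(U')<\delta(U)$. Because $\varphi_--\varphi_+=\delta\,[\delta+2(K_+-m)]$, these inequalities contradict Eq. (C5).

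Thus $U'\ge U$. The inequality $\varphi_-(U')\ge\varphi_-(U)$, together with $K_-(U')\ge2m$, now gives $K_-(U')\ge K_-(U)>K_+(U)$. ∎

## APPENDIX D: PROPAGATION OF THE REPLAY WAVE

### 1. Speeds and proof of Theorem 3(a)

The function $A_U$ satisfies $A_U'=U\mu e^{-U\mu s}-A_U$ and $A_U\le U\mu s$. Therefore

$$
U\mu/2\le A_U'(s)\le U\mu\qquad(0\le s\le s_0).\tag{D1}
$$

On this interval $A_U$ is also nondecreasing in $U$, since $\mu s_0<1$. On a side with active mass, $\Phi_\pm$ is thus continuous and strictly decreasing to zero on $[v_0,\infty)$.

Every maximizer of Eq. (C1) has active backward mass. This is immediate if $\mathcal A$ contains only backward lags, since $m>0$. Otherwise, Lemma 1 gives an interval of small negative lags on which the inner maximum in Eq. (8) exceeds $m^2$. All points of $\Sigma$ over that interval are active.

The set of maximizers is compact, and $\Phi_-(v_0)/\Gamma$ is continuous and positive on it. Let $\Gamma_0$ be the reciprocal of its minimum. For $\Gamma>\Gamma_0$ we obtain $v_->v_0$ and $\Phi_-(v_-)=1$.

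For $\bar U<\bar U_c$, Theorem 2(a) gives $v_+=0$. Suppose instead that $h$ is even, $n\le3.8$, and there is active forward mass. Comparing the lags $\Delta$ and $-\Delta$ by Theorem 2(b) gives $\Phi_+(v_-)<\Phi_-(v_-)=1$. Hence $v_+<v_-$. This proves (a).

### 2. Rescaled dynamics

By Appendix A, it suffices to prove (b)–(d) for the reference Poisson trains. Put $s=t/\tau_m$ and $p_i=g(\hat u_i)/g_M\in[0,1]$, with $p_i=0$ for $s<0$. All estimates below are uniform over neurons on bounded intervals of $s$. On such intervals, recovery changes the resources by $O(\tau_m)$.

Define

$$
Y_U[p](s)=\int_0^se^{-(s-r)}U\mu\,p(r)\,e^{-U\mu\int_0^rp}\,dr,\qquad
y_i=\sum_ja_{ij}Y_{U_{ij}}[p_j],
$$

where $a_{ij}=(\Gamma/N)\max(\hat w,0)\,\mathbf 1_{\{0<|\Delta|\le D\}}$. If $v_+=0$, we set the forward coefficients to zero.

Theorem 1 gives $\sum_jU_{ij}\,|w_{ij}/(Nu_c)-a_{ij}|\to0$. Since $Y_U\le U\mu$, Eq. (A1) becomes

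$$
\hat u_i/u_c=h_i/u_c+y_i+o(1).\tag{D2}
$$

We also have $\sum_ja_{ij}\le\Gamma+o(1)$. For each fixed $v\ge v_0$, the sum of $a_{ij}A_{U_{ij}}(|\Delta|/v)$ over either side tends to $\Phi_\pm(v)$.

Recall that $u_c\to\infty$. Outside $Z$, for any fixed $c>0$, the bound $y_i\le1-c$ implies $p_i=o(1)$, and the bound $y_i\ge1+c$ implies $p_i=1-o(1)$. Inside $Z$, we have $p_i=1-o(1)$ during the cue.

Depression makes $Y_U$ non-monotone in $p$ in general, but it is monotone over short windows. With $d(r)=e^{-U\mu\int_0^rp}$,

$$
\frac{\delta Y_U(s)}{\delta p(r)}
=U\mu\Big[e^{-(s-r)}d(r)-\int_r^se^{-(s-r')}U\mu\,p\,d\,dr'\Big]
\ge U\mu\,d(r)\big[1-(1+\mu)(s-r)\big].
$$

This derivative is nonnegative for $s-r\le s_0$, and its absolute value never exceeds $\mu$. For $0\le\sigma\le s_0$, two bounds follow.

- **Upper bound.** If $p=o(1)$ before $s-\sigma$, then $Y_U[p](s)\le A_U(\sigma)+o(1)$.
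- **Lower bound.** If $p=o(1)$ before $s-s_0$ and $p=1-o(1)$ on $[s-\sigma,s]$, then $Y_U[p](s)\ge A_U(\sigma)-o(1)$.

### 3. Silence ahead of the fronts

Put $\bar v_\pm=(1+\epsilon)v_\pm$. Choose $\epsilon>0$ small enough that Eq. (12), when required, holds for these speeds. Choose $c>0$ with $\Phi_\pm(\bar v_\pm)<1-2c$ on each side with active mass. We claim that, outside $Z$,

$$
y_i(s)<1-c\qquad\text{for }s\le\min\{x_-/\bar v_-,\ x_+/\bar v_+,\ s_*\}.\tag{D3}
$$

Suppose not, and consider the earliest violation, at neuron $i$ and time $s$. A presynaptic neuron $j$ at backward lag $\Delta$, with $|\Delta|\le D$, either lies in $Z$ or has distances $x_--|\Delta|$ and $x_++|\Delta|$. In both cases, $p_j=o(1)$ before $\min\{s,(x_--|\Delta|)/\bar v_-\}$.

Since $s\le x_-/\bar v_-$, the upper bound limits the backward contribution to $\Phi_-(\bar v_-)+o(1)$. This contribution is $o(1)$ if $x_-\ge\bar v_-s+D$. The corresponding statements hold for forward synapses.

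Now $x_-+x_+=L-|Z|$. By Eq. (12), or because $v_+=0$, at least one of the two contributions is $o(1)$. Hence $y_i(s)\le1-2c+o(1)$, a contradiction. Taking $\epsilon$ small in Eq. (D3) proves (b).

### 4. Firing behind the front

Consider a side with speed $v>v_0$. Put

$$
\bar v=(1+\epsilon)v,\qquad \underline v=\frac v{1+\epsilon},\qquad \delta=\frac Dv<\frac{s_0}4,
$$

with $\epsilon$ small enough that $\underline v>v_0$. Let $x$ be the signed distance from the end of $Z$ on that side, so that $-D\le x\le0$ lies in the cue. Define

$$
s^-(x)=x/\bar v,\qquad s^+(x)=(x+D)/\underline v .
$$

For $-D\le x\le vs_*$, Eqs. (D3) and (12) give $p=o(1)$ before $s^-(x)$.

We show by induction on position that, for $0<x\le vs_*$,

$$
y\ge1+c'\qquad\text{on }[\,s^+(x),\ s^-(x)+s_0\,],\tag{D4}
$$

where $c'>0$ is fixed with $1+c'<\min\{\Phi(\underline v),1.3\}$. This implies $p=1-o(1)$ on that interval. Because $c'$ is fixed, the errors do not accumulate along the induction. For $-D\le x\le0$, the interval lies in $[0,s_0]$, and the cue gives $p=1-o(1)$ directly.

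Take $x>0$, and put $s_1=s^-(x)+s_0-D/\bar v$. Let $s^+(x)\le s\le s_1$. A presynaptic neuron at $x'=x-|\Delta|$ has $s^-(x')\ge s-s_0$. By the induction hypothesis, it has $p=1-o(1)$ on $[s^+(x'),s]$. The lower bound therefore gives

$$
y(s)\ge\sum_ja_{ij}A_{U_{ij}}\big(s-s^+(x)+|\Delta|/\underline v\big)-o(1)\ge\Phi(\underline v)-o(1).\tag{D5}
$$

The sum runs over synapses coming from the direction of the cue. The omitted terms are nonnegative.

For small $\epsilon$, we have $s_1-s^+(x)=s_0-2\delta-O(\epsilon)\ge\delta$. Equation (D1) gives $A_U(\delta+\sigma)\ge\frac32A_U(\sigma)$ for $0\le\sigma\le\delta$. Equation (D5) therefore yields

$$
y(s_1)\ge\tfrac32\Phi(v)-o(1)=\tfrac32-o(1).
$$

The rest of the interval in Eq. (D4) has length at most $\delta<1/8$, and $\dot y\ge-y$. On it, $y\ge\frac32e^{-1/8}-o(1)>1.3$. This completes the induction, and taking $\epsilon$ small proves (c).

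### 5. Size of the burst

Without recovery, a synapse releases at most one unit, so $\int Y_U\,ds\le1$. Hence $\int y_i\,ds\le\Gamma+o(1)$. For any fixed $c\in(0,1)$, the set on which $y_i\ge1-c$ has length at most $(\Gamma+o(1))/(1-c)$, and $p_i=o(1)$ off this set. The expected spike count is $\mu\int p_i\,ds$. Letting $c\to0$ proves (d). ∎
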